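# Critical Time Steps for Nudging Induced Neural Networks on the Lorenz 63 System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact range of time steps is found for which continuous-depth nudging induced neural networks (NINNs) recover the classical Lorenz 63 system, uniformly over its global attractor, when $x$ is observed and only the network for $x$ is nudged. The critical steps are $h_1\approx0.00243$ for Type 1 and $h_2\approx0.00732$ for Type 2. Below them, large gains give exponential convergence up to a multiple of the network and data errors. This assumes accuracy near the attractor and, for Type 2, an alignment condition. Above them, arbitrarily accurate networks amplify small errors to order one: for every gain in Type 2, and for all large gains in Type 1. At the critical step the infinite-gain schemes have worst-case error of order $\epsilon^{1/3}$ under perturbations of size $\epsilon$. As a consequence, the interval $0.000129$ proved by Hayden, Olson and Titi for direct insertion is extended to the optimal value $h_2$.

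## 1. Introduction

A continuous residual network (ResNet) lifts its input to a hidden state $v$, solves $\dot v=f(v,t)$ and applies a linear readout. Suppose that it has learned the map $u_k\mapsto u_{k+1}$ of a dynamical system over a time step $h$. The NINNs of Antil, Löhner and Price [1] assimilate observations by adding feedback to the hidden equation. For their two feedback laws, $j=1,2$, they prove an estimate of the form

$$|w_k-u_k|^2\le 4\epsilon_{NN}+C\max_t|\epsilon_j(t)|^2+2^{-k}|w_0-u_0|^2. \tag{1.1}$$

Here $w_k$ is the NINN output and $\epsilon_{NN}$ is the squared network error. With partial observations, $\epsilon_j$ depends on the computed solution, so (1.1) does not by itself give convergence.

We determine when an estimate without this term holds for the first test problem of [1]: Lorenz 63 with classical parameters, one ResNet per component, and $x$ observed. The answer is given by two explicit numbers $h_1<h_2$.

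- For $h<h_j$ and large gains, $|w_k-u_k|\le3\theta^k|w_0-u_0|+3\epsilon/(1-\theta)$ with $\theta<1$ (Theorem 4.3). Here $\epsilon$ bounds the network error near the attractor and the error in the nudging target. Type 2 also needs an alignment condition.
- For $h>h_j$, an initial error of order $\epsilon$ can grow to a size independent of $\epsilon$, whatever the width and weights (Theorem 4.4). This holds for large gains in Type 1 and for arbitrary gains in Type 2.
- For the infinite-gain schemes, we find the worst-case error near $h_j$ up to constant factors (Theorem 5.2). Without perturbations, they converge for every reference solution on the attractor and every initial guess if and only if $h\le h_j$ (Theorem 5.4).

The main tool is Theorem 4.2. It bounds errors of any size, along any orbit of the attractor, by the linearization at the origin.

The closest earlier result is due to Hayden, Olson and Titi [8], who proved that direct insertion of $x$ converges for $h$ up to about $0.000129$. We know of no larger explicit rigorous interval, and $h_2$ is more than 56 times larger. Extensions to noisy data [10, 13] and to learned models [14] treat Lorenz 63 for sufficiently small steps. Continuous-time nudging with learned models is studied in [12]. Carlson [5] finds a gain threshold for a class of Lipschitz systems, with sharpness shown by a linear example.

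The mechanism of failure is known as bubbling: an exceptional orbit in an attractor loses transverse stability before typical orbits do [3, 16]. Scaling laws near this transition were derived for model systems in [16], and the Lorenz origin was examined in [4]. The origin is also known to be extremal for the Lyapunov dimension [11]. What we add is a proof that no other orbit and no large initial error causes an earlier failure, together with lower bounds that are uniform over networks.

**Outline:** Section 2 defines the critical steps. Section 3 expresses both NINNs through their outputs. Section 4 proves the comparison theorem and the two error bounds. Section 5 treats infinite gain, including direct insertion.

## 2. Objectives and Definitions

This section fixes the model, the thresholds and the networks. The Euclidean norm is $|\cdot|$, and inequalities between vectors or matrices hold entrywise.

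### 2.1. Lorenz 63

Let $S_t$ be the flow of

$$\dot x=10(y-x),\qquad \dot y=x(28-z)-y,\qquad \dot z=xy-\beta z,\qquad \beta=\tfrac83. \tag{2.1}$$

Put $S=S_h=(S^x,S^y,S^z)$. The global attractor $\mathcal A$ is the compact union of all bounded complete orbits, and it contains the origin.

We write $u_k=(X_k,Y_k,Z_k)=S_{kh}u_0$ for the reference solution, $w_k=(x_k,y_k,z_k)$ for the estimate, and $e_k=w_k-u_k$. For $e=(a,b,c)$, set

$$[e]=\big(|a|,\sqrt{b^2+c^2}\big).$$

### 2.2. Critical Time Steps

The $(x,y)$ block of the linearization at the origin and its propagator are

$$J=\begin{pmatrix}-10&10\\28&-1\end{pmatrix},\qquad A=e^{hJ}.$$

All entries of $A$ are positive. With $\sigma_\pm=(-11\pm\sqrt{1201})/2$ and $g(h)=(e^{\sigma_+h}-e^{\sigma_-h})/\sqrt{1201}$, we have

$$A_{12}=10g,\qquad A_{21}=28g,\qquad A_{22}=g'+10g.$$

Let $\lambda_j(h)$ be the spectral radius of $M_j$, where

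$$M_1=\begin{pmatrix}0&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad M_2=\begin{pmatrix}0&0\\A_{21}&A_{22}\end{pmatrix}.$$

It is a simple, strictly dominant eigenvalue. Its left eigenvector is $(\ell_j,1)$, with $\ell_j=A_{21}/\lambda_j$.

**Lemma 2.1.** *There is a unique $h_j>0$ with $\lambda_j(h_j)=1$. For $h>0$, the sign of $\lambda_j(h)-1$ is that of $h-h_j$. Moreover $\lambda_j'(h_j)>0$.*

*Proof.* We have $\lambda_2=A_{22}$, and $\lambda_1$ is the positive root of $\lambda^2=A_{22}\lambda+280g^2$. Hence $\lambda_1-1$ has the sign of $A_{22}+280g^2-1$.

The function $A_{22}$ is a positive combination of $e^{\sigma_\pm h}$, so it is strictly convex. So is $g^2$, because $|\sigma_+\sigma_-|=270$ gives

$$1201\,(g^2)''=4\sigma_+^2e^{2\sigma_+h}+4\sigma_-^2e^{2\sigma_-h}-242e^{-11h}\ge(2160-242)e^{-11h}.$$

Both $A_{22}$ and $A_{22}+280g^2$ start at $1$ with slope $-1$ and tend to infinity. Each therefore returns to $1$ exactly once, with positive slope. Finally, at $h_1$ we have $A_{22}<1$ and $(2-A_{22})\lambda_1'=(A_{22}+280g^2)'$. ∎

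Thus the critical steps solve

$$A_{22}(h_1)+280\,g(h_1)^2=1,\qquad A_{22}(h_2)=1. \tag{2.2}$$

Numerically, $h_1\approx0.00243$ and $h_2\approx0.00732$.

### 2.3. System of ResNets

As in [1], three scalar networks form an approximation $\widehat S=(\widehat S^x,\widehat S^y,\widehat S^z)$ of $S$. Only the first is nudged, and the other two may be arbitrary maps. The first has any width and is given by

$$\dot v=f(v,t),\qquad v(0)=L_{in}(w),\qquad \widehat S^x(w)=W\cdot v(h),\qquad W\ne0. \tag{2.3}$$

We assume that $f$ and $D_vf$ are continuous, that $|D_vf|\le\widetilde K$, and that $L_{in}$ has Lipschitz constant $K_{in}$. The smoothed ReLU used in [1] has this regularity. Put $K_L=K_{in}|W|$.

**Definition 2.2.** The system is *$\epsilon$-accurate* on a set if $|\widehat S-S|\le\epsilon$ there.

The quantity $\epsilon^2$ plays the role of $\epsilon_{NN}$, except that [1] measures it only along the reference orbit.

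## 3. NINNs

Both methods modify (2.3) using a gain $\mu_k$, start from $v(0)=L_{in}(w_k)$, and return

$$w_{k+1}=\big(W\cdot v(h),\ \widehat S^y(w_k),\ \widehat S^z(w_k)\big).$$

We now eliminate the hidden state.

### 3.1. Type 1 Methods

Let $w_k^*=(X_k,y_k,z_k)$, and let $v^*$ solve (2.3) with input $w_k^*$. The Type 1 method nudges every neuron of the first network:

$$\dot v=f(v,t)-\mu_k(v-v^*).$$

**Lemma 3.1.** *The Type 1 output satisfies*

$$x_{k+1}=\widehat S^x(w_k^*)+\eta_k(x_k-X_k),\qquad |\eta_k|\le K_Le^{(\widetilde K-\mu_k)h}.$$

*Proof.* Initially $|v-v^*|\le K_{in}|x_k-X_k|$. Also $\frac{d}{dt}|v-v^*|^2\le2(\widetilde K-\mu_k)|v-v^*|^2$. Integrate and apply the readout. ∎

### 3.2. Type 2 Methods

Let $\psi_t(v)$ be the output obtained by running the unnudged equation from the state $v$ at time $t$ until time $h$. We use the look-ahead feedback, which is the variant analyzed and tested in [1]:

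$$\dot v=f(v,t)-\mu_k\big(\psi_t(v)-d_k\big)\frac{W}{\|W\|_1}.$$

The number $d_k$ is the target. The choice $d_k=X_{k+1}$ is exact, while [1] uses the most recent earlier observation. Put $\omega(v,t)=\nabla\psi_t(v)\cdot W/\|W\|_1$.

**Lemma 3.2.** *For every real $\mu_k$, the Type 2 output satisfies*

$$x_{k+1}=d_k+\gamma_k\big(\widehat S^x(w_k)-d_k\big),\qquad \gamma_k=\exp\Big(-\mu_k\int_0^h\omega(v(t),t)\,dt\Big)>0.$$

*Proof.* The function $\psi$ is constant along unnudged solutions, so $\partial_t\psi+\nabla\psi\cdot f=0$. Hence $N(t)=\psi_t(v(t))-d_k$ solves $\dot N=-\mu_k\omega N$. Its initial and final values are $\widehat S^x(w_k)-d_k$ and $x_{k+1}-d_k$. ∎

In particular, no weights and no gain can move the output past the target.

**Definition 3.3.** The network is *aligned* if $\omega\ge\omega_0$ for some constant $\omega_0>0$.

Alignment holds whenever $\widetilde Kh<\ln2$, since the Jacobian of the hidden flow is within $e^{\widetilde Kh}-1$ of the identity. We use it only for the upper bound.

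## 4. Error Analysis

We first locate the attractor. The classical cylinder $Y^2+(28-Z)^2\le\frac{16}{15}28^2$ (see [6, 7]) has radius larger than $J_{21}=28$, so it cannot give exact thresholds by the argument below. We need a region whose boundary passes through the origin.

**Lemma 4.1.** *Every $(X,Y,Z)\in\mathcal A$ satisfies*

$$X^2\le\tfrac{40}3Z,\qquad \tfrac45Y^2+(28-Z)^2\le28^2-\tfrac4{135}Z. \tag{4.1}$$

*Consequently, for every angle $\varphi$,*

$$|(28-Z)\cos\varphi+Y\sin\varphi|\le28+\tfrac72\sin^2\varphi-\tfrac{Z}{1890}. \tag{4.2}$$

*Proof.* Suppose a polynomial $F$ satisfies $\dot F+\beta F\le0$ at all points of $\mathcal A$ where $F>0$. Then $F\le0$ on $\mathcal A$, since otherwise $F$ would grow without bound along a backward orbit. We apply this three times.

First, $Q=Z-X^2/20$ satisfies $\dot Q+\beta Q=\frac{13}{15}X^2$. This gives the known bound $Q\ge0$.

Second, let $\widetilde Y=Y-X/30$ and $Z_*=28+\frac{13}{45}$. Then

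$$\dot{\widetilde Y}=X(Z_*-Z)-\tfrac43\widetilde Y,\qquad \dot Z=X\widetilde Y+\tfrac1{30}X^2-\beta Z.$$

For $F=\widetilde Y^2+Z^2-2Z_*Z+2Q$, the bound $X^2\le20Z$ yields

$$\dot F+\beta F=\tfrac1{15}X^2(Z-Z_*+26)-\beta Z^2\le\tfrac43Z^2-\beta Z^2\le0.$$

Therefore

$$\widetilde Y^2\le Z(2Z_*-Z)-2Q. \tag{4.3}$$

Third, $G=\frac3{40}X^2-Z$ satisfies $\dot G+\beta G=\frac12XY-\frac{13}{10}X^2$. Where $G>0$, (4.3) gives $\widetilde Y^2\le57Z\le4.275X^2$, and hence $|Y|\le2.2|X|$. So $\dot G+\beta G\le0$ there. This proves the first inequality in (4.1), and with it $Q\ge Z/3$.

By Young's inequality and (4.3),

$$\tfrac45Y^2\le\widetilde Y^2+\tfrac4{900}X^2\le Z\big(2Z_*-\tfrac23+\tfrac8{135}-Z\big)=Z\big(56-\tfrac4{135}-Z\big).$$

This is the second inequality in (4.1). By Cauchy–Schwarz, the left side of (4.2) is at most

$$\sqrt{28^2-\tfrac4{135}Z}\,\sqrt{1+\tfrac14\sin^2\varphi}\le\big(28-\tfrac Z{1890}\big)\big(1+\tfrac18\sin^2\varphi\big),$$

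and (4.2) follows. ∎

Next we introduce the cone

$$\mathcal C=\{(p,q):0\le p\le\tfrac7{15}q\}.$$

Along $e^{tJ}$, the ratio $\rho=p/q$ solves $\dot\rho=10-9\rho-28\rho^2$. The right side is positive at $0$ and negative at $7/15$, so $e^{tJ}\mathcal C\subset\mathcal C$. Starting from $(0,1)$, we also obtain

$$A_{12}/A_{22}\le\min\{10h,\tfrac7{15}\},\qquad \ell_j\le A_{21}/A_{22}\le28h. \tag{4.4}$$

**Theorem 4.2 (Comparison with the origin).** *Let $u\in\mathcal A$, $w\in\mathbb R^3$ and $m\in\mathcal C$. If $[w-u]\le m$, then*

$$[S_tw-S_tu]\le e^{tJ}m\qquad\text{for all }t\ge0.$$

*Proof.* Write $S_tu=(X,Y,Z)$ and $S_tw=(x,y,z)$. Their difference $(a,b,c)=S_tw-S_tu$ solves

$$\dot a=10(b-a),\qquad \dot b=(28-Z)a-b-xc,\qquad \dot c=Ya+xb-\beta c. \tag{4.5}$$

Let $(b,c)=r(\cos\varphi,\sin\varphi)$ and $s=\sin^2\varphi$, with $s=0$ where $r=0$. The terms containing $x$ cancel in $\dot r$, as in the classical synchronization argument [9]. Let $D\ge0$ be the right side of (4.2). Almost everywhere,

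$$\tfrac d{dt}|a|\le10(r-|a|),\qquad \dot r\le D|a|-(1+\tfrac53s)r.$$

Put $(p,q)=e^{tJ}m$, $\Delta_1=p-|a|$ and $\Delta_2=q-r$. On $\mathcal C$ we have $\frac53q-\frac72p\ge\frac1{30}q$. Thus the extra damping of $c$ absorbs the excess in (4.2), and

$$\dot\Delta_1\ge-10\Delta_1+10\Delta_2,\qquad \dot\Delta_2\ge D\Delta_1-(1+\tfrac53s)\Delta_2+\frac{pZ}{1890}+\frac{sq}{30}. \tag{4.6}$$

The coefficients are bounded. The off-diagonal coefficients, the forcing and the initial values are nonnegative. Gronwall's inequality for the sum of the negative parts gives $\Delta_1,\Delta_2\ge0$. ∎

### 4.1. Below the Critical Step

**Theorem 4.3.** *Let $j\in\{1,2\}$, $0<h<h_j$ and $\lambda_j(h)<\theta<1$. Let $u_0\in\mathcal A$ and $w_0\in\mathbb R^3$. Assume that the system is $\epsilon$-accurate within distance $3|e_0|+3\epsilon/(1-\theta)$ of $\mathcal A$. For $j=2$, assume also alignment and $|d_k-X_{k+1}|\le\epsilon$.*

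*There is $\mu_*$, depending only on $h,\theta$ and on $\widetilde K,K_L$ (for $j=1$) or $\omega_0$ (for $j=2$), such that the Type $j$ method with gains $\mu_k\ge\mu_*$ satisfies*

$$|e_k|\le3\theta^k|e_0|+\frac{3\epsilon}{1-\theta}\qquad\text{for all }k\ge0. \tag{4.7}$$

*Proof.* For $0<\eta\le\min\{1,A_{11}\}$, set

$$M=\begin{pmatrix}\eta&A_{12}\\A_{21}&A_{22}\end{pmatrix}\ \ (j=1),\qquad M=\begin{pmatrix}\eta A_{11}&\eta A_{12}\\A_{21}&A_{22}\end{pmatrix}\ \ (j=2).$$

The first row of $M$ is at most that of $A$, and the second rows agree. Hence $M\mathcal C\subset\mathcal C$.

By (4.4), $\ell_j<1/4$. For small $\eta$, therefore, $M$ has a left eigenvector $(\ell,1)$ with $0\le\ell\le1/2$ and eigenvalue in $(0,\theta]$. Fix such an $\eta$. By Lemmas 3.1 and 3.2, we can choose $\mu_*$ so that $|\eta_k|\le\eta$ or $\gamma_k\le\eta$, respectively.

Let $n=(1,\frac{15}7)\in\mathcal C$. Define $m_0=|e_0|n$ and $m_{k+1}=Mm_k+\epsilon n$. Then $m_k=(p_k,q_k)\in\mathcal C$, and

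$$|m_k|\le1.11(\ell p_k+q_k)\le1.11\big(\tfrac12+\tfrac{15}7\big)\Big(\theta^k|e_0|+\frac\epsilon{1-\theta}\Big).$$

The constant is less than $3$, so it suffices to prove $[e_k]\le m_k$.

This holds for $k=0$. Suppose it holds for $k$. Then $w_k$ and $w_k^*$ lie in the region of accuracy. By Theorem 4.2, the second entry of $[e_{k+1}]$ is at most $(Am_k)_2+\epsilon$.

For Type 1, we have $[w_k^*-u_k]\le(0,q_k)$. Theorem 4.2 and Lemma 3.1 give

$$|x_{k+1}-X_{k+1}|\le\eta p_k+A_{12}q_k+\epsilon.$$

For Type 2, Lemma 3.2 gives

$$|x_{k+1}-X_{k+1}|\le(1-\gamma_k)\epsilon+\gamma_k\big((Am_k)_1+\epsilon\big)\le\eta(Am_k)_1+\epsilon.$$

In both cases $[e_{k+1}]\le m_{k+1}$. ∎

### 4.2. Above the Critical Step

Given $z(t)$, the first two equations of (2.1) are linear. Thus

$$\big(S^x(w),S^y(w)\big)^T=B(w)(x,y)^T, \tag{4.8}$$

where $B(w)$ is the time-$h$ propagator of $J$ with $28$ replaced by $28-z(t)$ along the orbit of $w$. For bounded $w$ and $h$,

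$$|B(w)-A|\le C\max_{0\le t\le h}|z(t)|. \tag{4.9}$$

In particular, $B(w)\to A$ as $w\to0$.

**Theorem 4.4.** *Let $h>h_j$. There are constants $\delta,\eta_0,C_0>0$ depending only on $h$ and $j$, and for each $\epsilon\in(0,\delta]$ a neighborhood $\mathcal N_\epsilon$ of the origin, with the following property.*

*Take any system that is $\epsilon$-accurate on the unit ball, any $u_0\in\mathcal N_\epsilon$, and $w_0=(0,C_0\epsilon,0)$.*

- *For $j=1$, take any gains with $K_Le^{(\widetilde K-\mu_k)h}\le\eta_0$.*
- *For $j=2$, take any real gains and any targets $d_k\in\{X_0,\dots,X_{k+1}\}$.*

*Then the Type $j$ method has $|e_0|\le(C_0+1)\epsilon$ and $\sup_k|e_k|\ge\delta$.*

*Proof.* Fix $1<\theta<\lambda_j$. We will take $\delta,\eta_0\le1/2$. For an integer $n$ chosen at the end, let $\mathcal N_\epsilon$ be the set of $u_0$ with $|u_k|<\epsilon$ for $k\le n$.

Suppose that $|e_k|<\delta$ for all $k\le n$. Then $|w_k|,|w_k^*|\le2\delta$ for these $k$.

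*Type 2.* Choose $\delta$ so that on the closed ball of radius $2\delta$ the entries of $B$ are positive and $B_{22}>\theta$. Suppose that $k<n$, $x_k\ge-\epsilon$ and $y_k\ge C_0\epsilon$. For $C_0$ large in terms of $h$,

$$\widehat S^x(w_k)\ge B_{12}y_k-(B_{11}+1)\epsilon\ge\epsilon\ge d_k,\qquad y_{k+1}\ge B_{22}y_k-(B_{21}+1)\epsilon\ge\theta y_k.$$

Since $\gamma_k\ge0$, Lemma 3.2 gives $x_{k+1}\ge d_k\ge-\epsilon$. By induction, $y_n\ge\theta^nC_0\epsilon$.

*Type 1.* Let $V_k=(x_k,y_k)$ and $\phi(x,y)=\ell_1x+y$. By Lemma 3.1, (4.8) and (4.9),

$$|V_{k+1}-M_1V_k|\le(C\delta+\eta_0)|V_k|+C\epsilon,$$

where $C$ depends only on $h$. The matrix $M_1$ maps the nonzero points of the cone $\mathcal K=\{0\le x\le2A_{12}y/A_{22}\}$ into its interior, and it multiplies $\phi$ by $\lambda_1$. By compactness there is $\kappa>0$ such that

$$V\in\mathcal K,\quad |V'-M_1V|\le\kappa|V|\quad\Longrightarrow\quad V'\in\mathcal K,\quad \phi(V')\ge\theta\phi(V).$$

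Choose $C\delta+\eta_0\le\kappa/2$ and $C_0\ge2C(1+\ell_1)/\kappa$. The implication then applies to $V_k,V_{k+1}$ whenever $V_k\in\mathcal K$ and $\phi(V_k)\ge C_0\epsilon$. By induction, $\phi(V_n)\ge\theta^nC_0\epsilon$.

In both cases, taking $n$ large in terms of $h$ and $\epsilon$ contradicts $|w_n|\le2\delta$. ∎

### 4.3. Error Summary

For $h>h_j$, Theorem 4.4 excludes, for the stated gains, every bound that is uniform in time and over networks and tends to zero with $\epsilon$ and $|e_0|$. For $h<h_j$, Theorem 4.3 supplies such a bound. With the target $d_k=X_k$ of [1], its $\epsilon$ must include the lag $\sup_k|X_{k+1}-X_k|$. We add three remarks.

**The step $h=0.01$.** The networks in [1] are trained at this step, which exceeds both thresholds. Here the Type 2 bound can be made explicit.

Solutions of (2.1) satisfy $\frac d{dt}|w|\le15|w|$, so $|w|\le6$ implies $|z(t)|\le7$ during one step. The entries of $B(w)$ are then positive. The solution of the linear system with initial value $(0,1)$ has $e^ty\ge1$ and $e^tx\ge10(t-\frac92t^2)$. Hence

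$$B_{22}\ge e^{-h}\big(1+210(\tfrac12h^2-\tfrac32h^3)\big)=1.010185\,e^{-0.01}>1.$$

The Type 2 induction therefore works on the ball of radius $6$. If the system is $\epsilon$-accurate there and $u_0=0$, an initial error of order $\epsilon$ grows beyond $6$ under every gain schedule.

**Finite depth.** With layers of step $\tau$, the mean value theorem replaces $\gamma_k$ in Lemma 3.2 by a product $\prod_i(1-\tau\mu_k\omega_i)$. Each $\omega_i$ is a derivative of the remaining network in the direction $W/\|W\|_1$. The Type 2 lower bound persists as long as these factors are nonnegative. Gains that overshoot within a layer are not covered.

**Smaller Type 1 gains.** Suppose that $L_{in}$ and $\widehat S$ are $C^1$ and that $\widehat S$ agrees with $S$ to first order at $0$. Take $u_0=0$ and any constant gain $\mu$. The linearized equation for $v-v^*$ has matrix $D_vf-\mu I$. So the $(x,y)$ block of the linearized NINN is $M_1$ with its zero entry replaced by $e^{-\mu h}A_{11}$. Its spectral radius is at least $\lambda_1$. For these networks, no constant gain stabilizes the origin when $h>h_1$.

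## 5. Data Assimilation at Infinite Gain

Setting $\eta_k=\gamma_k=0$ in Section 3, and collecting the network and data errors in $\xi_k$, gives

$$w_{k+1}=T_k^j(w_k)+\xi_k,\qquad |\xi_k|\le\epsilon, \tag{5.1}$$

where

$$T^1_k(w)=\big(S^x(X_k,y,z),S^y(w),S^z(w)\big),\qquad T_k^2(w)=\big(X_{k+1},S^y(w),S^z(w)\big).$$

For $j=2$ and $\epsilon=0$, this is the direct insertion algorithm of [8]. When $h<h_j$, the proof of Theorem 4.3 gives (4.7) for (5.1) as well.

### 5.1. The Critical Regime

At $h=h_j$ we need a strict form of Theorem 4.2.

**Lemma 5.1.** *Given $0<t_0<t_1$ and $R_*>0$, there is $\nu>0$ with the following property. In Theorem 4.2, if the second entry of $m$ is $R\le R_*$, then*

$$[S_tw-S_tu]\le e^{tJ}m-\nu R^3(1,1)\qquad\text{for }t_0\le t\le t_1.$$

*Proof.* Keep the notation of Theorem 4.2, assume $R>0$, and let $\tau=t_0/2$. By (4.6), $\dot\Delta_2\ge-\beta\Delta_2$ and $\dot\Delta_1\ge-10\Delta_1+10\Delta_2$. So it suffices to bound $\Delta_2(\tau)/R^3$ from below.

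Suppose this ratio tends to zero along a sequence of data. In what follows, $o(R^i)$ means that the quotient by $R^i$ tends to zero along that sequence.

On $[0,\tau]$ we have $\Delta_2=o(R^3)$ uniformly. We also have $e^{-\tau}R\le q\le CR$, $p\ge tR/C$ and $s\ge c^2/q^2$. Integrating (4.6) gives

$$\int_0^\tau tZ\,dt=o(R^2),\qquad \int_0^\tau c^2\,dt=o(R^4). \tag{5.2}$$

By (4.1), $X^2+Y^2\le CZ$, and so $|\dot Z|\le CZ$. Hence $Z=o(R^2)$ and $X,Y=o(R)$ uniformly on $[0,\tau]$.

By (4.5), the functions $(a,b,c)/R$ are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to $(\bar a,\bar b,\bar c)$. By (5.2), $\bar c=0$. Since $\Delta_2=o(R)$, we get $|\bar b|\ge e^{-\tau}$. Also $\dot{\bar a}=10(\bar b-\bar a)$.

Finally,

$$\Big(\frac d{dt}+\beta\Big)\frac c{R^2}=\frac{Ya+Xb+ab}{R^2}.$$

The left side tends to zero in distributions by (5.2), and the right side tends to $\bar a\bar b$. Thus $\bar a\equiv0$, which forces $\bar b\equiv0$. This is a contradiction. ∎

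Let $\mathcal E_j(h,\epsilon)$ be the supremum of $\limsup_k|e_k|$ for (5.1), taken over $u_0\in\mathcal A$, $w_0\in\mathbb R^3$ and all admissible $(\xi_k)$.

**Theorem 5.2.** *There are $C,\epsilon_0>0$ such that, for $|h-h_j|\le\epsilon_0$ and $0\le\epsilon\le\epsilon_0$,*

$$\frac{\mathcal R}C\le\mathcal E_j(h,\epsilon)\le C\mathcal R,\qquad
\mathcal R=\begin{cases}\min\{\epsilon/(h_j-h),\ \epsilon^{1/3}\},&h<h_j,\\ \sqrt{h-h_j}+\epsilon^{1/3},&h\ge h_j.\end{cases}$$

*Proof.* All constants below are uniform for $h$ near $h_j$. By Lemma 2.1, $\lambda_j-1$ is comparable to $h-h_j$.

*Step 1: Boundedness.* Along (2.1), the function $H=\sqrt{y^2+(z-28)^2}$ satisfies $\dot H\le75-H$, regardless of $x$. Hence $\limsup_kH(w_k)\le75+\epsilon/(1-e^{-h})$. The first entry of $T_k^j(w)$ does not depend on $x$. So every run eventually remains in one fixed ball.

*Step 2: Upper bound.* Write $[e_k]=(|a_k|,r_k)$.

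For $j=1$, let $\rho=A_{12}/\lambda_1$ and $R_k=\max\{|a_k|/\rho,r_k\}$. The vector $(\rho,1)$ is an eigenvector of $M_1$ for $\lambda_1$, and it lies in $\mathcal C$ by (4.4). Apply Lemma 5.1 to $w_k$ with $m=R_k(\rho,1)$, and to $w_k^*$ with $m=(0,R_k)$.

For $j=2$, let $R_k=r_k$. Apply Lemma 5.1 to $w_k^*$ with $m=(0,R_k)$, and use $|w_k-w_k^*|\le\epsilon$ for $k\ge1$.

In both cases we obtain

$$R_{k+1}\le\lambda_jR_k-\nu R_k^3+C\epsilon\qquad\text{whenever }R_k\le R_*. \tag{5.3}$$

Choose $R_*$ so that this condition eventually holds, by Step 1. Decrease $\nu$ so that the right side of (5.3) is increasing on $[0,R_*]$.

Let $\bar R\ge0$ be the largest fixed point of that right side. Then $\bar R\le C\mathcal R$, and $\bar R\le R_*$ for small $\epsilon_0$. Taking upper limits in (5.3) gives $\limsup R_k\le\bar R$, which proves the upper bound. Moreover, $R_k\le\bar R$ implies $R_{k+1}\le\bar R$.

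*Step 3: Lower bound.* We may assume $\mathcal R>0$, so that $\bar R>0$. Take $u_0=0$, $\xi_k=(0,\epsilon,0)$ and $w_0=(0,\bar R,0)$. Since $w_0=w_0^*$, (5.3) applies from $k=0$, and $|w_k|\le C\mathcal R$ for all $k$. For small $\epsilon_0$, the matrices in (4.8) are then positive. Hence $x_k\ge0$ and $y_k>0$.

Let $L=\limsup|w_k|$. The variable $z$ has no jumps and solves $\dot z=xy-\beta z$. Therefore $|z(t)|\le CL^2+o(1)$ during the step from $w_k$, and also during the step from $w_k^*$, as $k\to\infty$. By (4.9), $\phi_k=\ell_jx_k+y_k$ satisfies

$$\phi_{k+1}\ge\big(1-CL^2-o(1)\big)\lambda_j\phi_k+\epsilon.$$

The sequence $\phi_k$ is positive and bounded, which forces $(1-CL^2)\lambda_j\le1$. Taking upper limits and using $\limsup\phi_k\le CL$, we get

$$CL^2\ge\lambda_j-1,\qquad CL\,(1-\lambda_j+CL^2)\ge\epsilon.$$

These two inequalities imply $L\ge\mathcal R/C$. ∎

### 5.2. Convergence and Typical Trajectories

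**Lemma 5.3.** *For $h>h_j$ there are $\delta,C>0$ and $\theta>1$ with the following property. Let $w_i,w_i'$ solve (5.1) for $i\ge k$, with the same reference solution and perturbations, and let $w_k'-w_k=(0,\zeta,0)$. If $|u_i|,|w_i|,|w_i'|\le2\delta$ for $k\le i\le k+n$, then $|\zeta|\le C\theta^{-n}$.*

*Proof.* At each step the difference is multiplied by an averaged Jacobian of $T_i^j$. This matrix is within $O(\delta)$ of $\operatorname{diag}(M_j,e^{-\beta h})$.

Split the difference into its coordinate $D^+$ along the dominant eigenvector and the remaining part $D^-$. In a suitable norm, the unperturbed matrix acts on $D^-$ with norm $\lambda'<\lambda_j$. The left eigenvector is $(\ell_j,1,0)$, so $(0,1,0)$ lies in a cone $|D^-|\le K|D^+|$ for some $K$. On that cone,

$$|D^+_{i+1}|\ge(\lambda_j-C\delta)|D_i^+|,\qquad |D^-_{i+1}|\le(\lambda'K+C\delta)|D_i^+|.$$

For small $\delta$ the cone is preserved, and $|D^+|$ grows by a factor $\theta>1$ at each step. The final difference is at most $4\delta$, which gives the claim. ∎

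**Theorem 5.4.** *Let $j\in\{1,2\}$ and $h>0$.*

1. *For $\epsilon=0$, the scheme (5.1) satisfies $e_k\to0$ for all $u_0\in\mathcal A$ and $w_0\in\mathbb R^3$ if and only if $h\le h_j$.*
2. *Let $h>h_j$, and let the origin be an $\omega$-limit point of the reference orbit. Let $\xi_k=(0,\zeta_k,0)$, with $\zeta_k$ independent and uniform on $[-\epsilon,\epsilon]$. Then, for every $\epsilon>0$ and every $w_0$, almost surely $\limsup_k|e_k|\ge\delta$, where $\delta>0$ depends only on $h$ and $j$.*

*Proof.* (1) Convergence follows from (4.7) for $h<h_j$ and from Theorem 5.2 for $h=h_j$.

Let $h>h_j$ and $u_0=0$. The scheme iterates one analytic map $T$. We regard it as a map of $\mathbb R^3$ if $j=1$, and of the plane $x=0$ if $j=2$. Its Jacobian at the origin is invertible. Hence each iterate is a local diffeomorphism outside a null set, and preimages of null sets are null.

Consider the closed set of points whose forward orbits remain in the ball of radius $2\delta$. By Lemma 5.3 it meets each line parallel to the $y$-axis at most once, so it is null. Almost every initial guess avoids all its preimages, and therefore has $\limsup|w_k|\ge2\delta$.

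(2) Since the origin is an equilibrium, for every $n\ge1$ there is $k_n\ge n$ with $|u_i|\le\delta$ for $k_n\le i\le k_n+n$. Condition on all perturbations except $\zeta_{k_n-1}$. By Lemma 5.3, the values of that variable for which $|e_i|\le\delta$ throughout this window form a set of diameter at most $C\theta^{-n}$. This event thus has probability at most $C\theta^{-n}/\epsilon$. By the Borel–Cantelli lemma, almost surely it occurs for only finitely many $n$. ∎

The hypothesis in part 2 is typical. The classical Lorenz attractor contains the origin and is the support of an ergodic physical measure [2, 15]. Almost every point for that measure therefore has the origin as an $\omega$-limit point.

Noiseless computations reported in [8] converge for steps as large as $0.175$. This does not conflict with Theorem 5.4, since part 1 concerns all reference solutions. Part 2 shows that for $h>h_2$, convergence along typical orbits does not survive arbitrarily small noise.

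## 6. Conclusions

For Lorenz 63 with $x$ observed, and under the stated assumptions on accuracy, gain and alignment, an exponential estimate free of the solution-dependent term in (1.1) holds precisely below the steps defined by (2.2). Type 2 tolerates a step about three times that of Type 1. No choice of continuous-depth network or gain lets it pass the threshold of direct insertion. These results concern errors uniform in time, as in the analysis of [1]. They do not determine time-averaged errors, or the thresholds for $y$ observations or for Lorenz 96.
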